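# A SHORT PROOF OF DEVROYE'S BOUND ON THE ASYMPTOTIC PROBABILITY OF ERROR

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the probability of error of the $k$-nearest neighbor rule based on $n$ observations from $R^d\times\{0,1\}$, and let $R^*$ be the Bayes probability of error. We give a short, self-contained proof that, whatever the distribution,

$$\lim_{n\to\infty}L_n\le(1+b_k)R^*,\qquad b_k=\frac{\alpha}{\sqrt{k-2}}\left(1+\frac{\beta}{\sqrt{k-2}}\right),\quad k\text{ odd},\ k\ge3,$$

where $\alpha=0.3399\cdots$ and $\beta=0.9749\cdots$, and that $\alpha$ cannot be lowered. This contains the theorem of Devroye (1981). Both assertions follow from writing the binomial and normal tails in polar coordinates, and no factorial has to be estimated.

*AMS subject classifications.* Primary 62H30; secondary 60E15.

*Key words and phrases.* Nearest neighbor rule, Bayes risk, majority vote, binomial tail, polar method.

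**0. Introduction.** Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\cdots$ are independent and identically distributed in $R^d\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=P(Y=1\mid X=x)$, so that the Bayes probability of error is

$$R^*=E\min\{\eta(X),1-\eta(X)\}.$$

The $k$-nearest neighbor rule (Fix and Hodges, 1951) selects the $k$ points among $X_1,\cdots,X_n$ closest to $X$ in Euclidean distance, preferring smaller indices when distances are equal. Its guess $\hat Y$ is the majority label of these points. A tied vote is decided by the selected point of smallest index. Put $L_n=P(\hat Y\ne Y)$.

Cover and Hart (1967) bounded the limiting error by a multiple of $R^*$ under regularity assumptions, and the method of Stone (1977) made such assumptions unnecessary. Devroye (1981) found the correct size of the multiple. He proved that $\lim L_n$ always exists, that

$$\lim_{n\to\infty}L_n\le(1+a_k)R^*,\qquad a_k=\frac{\alpha\sqrt k}{k-3.25}\left(1+\frac{\beta}{\sqrt{k-3}}\right),\tag{1}$$

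for odd $k\ge5$, and that

$$\sup\left(\lim_{n\to\infty}L_n/R^*-1\right)\sim\alpha/\sqrt k\qquad\text{as }k\to\infty.\tag{2}$$

The supremum is over all distributions with $R^*>0$, and the constants are defined in Section 2.

The difficulty lies in comparing a binomial tail with a normal tail without losing a constant factor. Devroye writes the former as a beta integral and estimates the integrand and the normalizing constant separately. This takes a two-sided refinement of Stirling's formula and several further inequalities to absorb the remainders. The account in Devroye, Györfi and Lugosi (1996, Chapter 5) also estimates this constant. That chapter has short proofs of bounds such as $\lim L_n\le R^*+1/\sqrt{ke}$ for odd $k$, but these do not yield (1) or (2). Telgarsky (2009) obtains close normal bounds for the same binomial tail from Stirling's formula and Euler–Maclaurin summation.

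Here we regard the beta and normal variables as coordinates of rotation invariant vectors in the plane. The lengths of these vectors have tail probabilities exactly $(1-r^2)^{k/2}$ and $e^{-r^2/2}$. No constant is left to estimate, and the comparison reduces to $1-y\le e^{-y}$. The same representation gives (2).

The planar representations are known from random variate generation. They are due to Box and Muller (1958) for the normal law and to Ulrich (1984) for the symmetric beta law, and the resulting integral for the normal tail is Craig's (1991) formula. Our contribution is their use in proving (1) and (2), which we have not seen elsewhere. From Devroye we keep the reduction to a binomial tail and its beta form, the idea of giving up one power in the integrand to produce the factor $\min(\eta,1-\eta)$, and the extremal example. Lemma 2, needed only for the existence of $\lim L_n$, is Stone's argument. All of these ingredients are proved below.

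**1. Notation and lemmas.** For $0\le p\le 1$, put

$$F_k(p)=\sum_{i>k/2}\binom ki p^i(1-p)^{k-i}\quad(k\text{ odd}),\qquad F_k=F_{k-1}\quad(k\text{ even}),$$

and

$$t_k(x)=\eta(x)+\{1-2\eta(x)\}F_k(\eta(x)).\tag{3}$$

Section 3 identifies $Et_k(X)$ with $\lim L_n$. Because $F_k(1-p)=1-F_k(p)$, the right side of (3) is unchanged when $\eta$ is replaced by $1-\eta$. Let $Q(u)$ be the probability that a standard normal variable exceeds $u$, and let $y_+=\max(y,0)$. Finally, $G\subseteq\{1,\cdots,n\}$ denotes the set of $k$ indices selected by the rule.

LEMMA 1. *For $u\ge0$, $0\le s\le1$ and odd $k\ge3$,*

$$Q(u)=\frac1\pi\int_0^{\pi/2}\exp\left(-\tfrac12u^2\sec^2\theta\right)d\theta,\tag{4}$$

$$F_k\left(\frac{1-s}2\right)=\frac1\pi\int_0^{\pi/2}\left(1-s^2\sec^2\theta\right)_+^{k/2}\,d\theta.\tag{5}$$

PROOF. If $(V,W)$ has a rotation invariant density in the plane, its polar angle is uniform and independent of its length $\rho$. Hence

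$$P(V>u)=\frac1\pi\int_0^{\pi/2}P(\rho>u\sec\theta)\,d\theta,\qquad u\ge0.$$

For a standard normal pair, $P(\rho>r)=e^{-r^2/2}$, which gives (4).

Now take the density proportional to $(1-v^2-w^2)^{k/2-1}$ on the unit disc. Then $\rho$ has density proportional to $r(1-r^2)^{k/2-1}$ on $[0,1]$, so $P(\rho>r)=(1-r^2)_+^{k/2}$. Integrating out $w=z\sqrt{1-v^2}$, $|z|\le1$, shows that the density of $V$ is proportional to

$$(1-v^2)^{(k-1)/2}=(1+v)^{(k-1)/2}(1-v)^{(k-1)/2}.$$

Thus $V$ is distributed as the median of $k$ independent uniform variables on $[-1,1]$. The median exceeds $s$ exactly when more than half of these variables do, and each does so with probability $(1-s)/2$. This gives (5). ∎

LEMMA 2. *For fixed $k$ and every $\mu$-integrable Borel function $f$,*

$$\Delta_n(f)=E\sum_{i\in G}|f(X_i)-f(X)|\to0\qquad\text{as }n\to\infty.$$

PROOF. Almost surely $X$ lies in the support of $\mu$, and every ball around it eventually contains $k$ sample points. Bounded convergence therefore settles the case of bounded continuous $f$. Such functions are dense in $L^1(\mu)$ and $\Delta_n$ is subadditive, so it is enough to show that $\Delta_n(f)\le CE|f(X)|$ with $C$ independent of $n$ and $f$.

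By compactness of the unit sphere, $R^d\setminus\{0\}$ can be split into a finite number $\gamma$ of cones, in each of which any two vectors make an angle less than $\pi/3$. For $y,z$ in one cone with $\|y\|\le\|z\|$,

$$\|y-z\|^2<\|y\|^2+\|z\|^2-\|y\|\,\|z\|\le\|z\|^2.\tag{6}$$

Set $X_0=X$. For indices in $\{0,\cdots,n\}$, write $i\to j$ if $X_i\ne X_j$ and fewer than $k$ indices $l\ne i$ satisfy $\|X_l-X_i\|<\|X_j-X_i\|$. A given cone contains $X_i-X_0$ for at most $k$ indices with $i\to0$. Indeed, among $k+1$ such points, one farthest from $X_0$ would by (6) be strictly closer to the other $k$ than to $X_0$. So at most $k\gamma$ indices satisfy $i\to0$.

If $i\in G$, then either $X_i=X$, and the term of $\Delta_n(f)$ vanishes, or $0\to i$. Interchanging $X_0$ and $X_i$ in the $i$th summand below, we obtain

$$\Delta_n(f)-kE|f(X)|\le\sum_{i=1}^nE\{|f(X_i)|I_{[0\to i]}\}=\sum_{i=1}^nE\{|f(X_0)|I_{[i\to0]}\}\le k\gamma E|f(X)|.\qquad∎$$

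**2. Main result.** The constants in (1) are

$$\alpha=\max_{u>0}2uQ(u),\qquad\beta=\frac1\alpha\max_{u>0}2u^2Q(u).$$

Let $\delta$ be a point where the first maximum is attained. Put

$$b_k=\frac{\alpha}{\sqrt{k-2}}+\frac{\alpha\beta}{k-2},\qquad T_k=\sup\frac{Et_k(X)}{R^*}-1,$$

the supremum again being over all distributions with $R^*>0$. The next statement contains Theorem 1 of Devroye (1981). Of the two lemmas, its proof uses only the first.

THEOREM 1. *For every distribution of $(X,Y)$,*

$$Et_k(X)\le(1+b_k)R^*\quad(k\ge3\text{ odd}),\qquad Et_k(X)\le(1+a_k)R^*\quad(k\ge4).$$

*In particular, $T_k\le a_k$ for all $k\ge4$. Moreover, $\sqrt k\,T_k\to\alpha$ as $k\to\infty$.*

PROOF. Let $k\ge3$ be odd. Fix $x$, and put $p=\min\{\eta(x),1-\eta(x)\}$, $s=1-2p$ and $u=s\sqrt{k-2}$. For $y\ge s^2$,

$$(1-y)_+^{k/2}=(1-y)_+\,(1-y)_+^{(k-2)/2}\le(1-s^2)\,e^{-(k-2)y/2}.$$

Take $y=s^2\sec^2\theta$ and integrate. Lemma 1 gives

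$$F_k(p)\le(1-s^2)Q(u)=2p(1+s)Q(u).\tag{7}$$

By (3) and its symmetry,

$$t_k(x)-p=sF_k(p)\le p\left\{\frac{2uQ(u)}{\sqrt{k-2}}+\frac{2u^2Q(u)}{k-2}\right\}\le b_k\,p.$$

Integration with respect to $\mu$ proves the first inequality. The second follows because $t_k=t_{k-1}$ for even $k$ and, for every $k\ge4$,

$$b_k<b_{k-1}=\frac{\alpha\sqrt{k-3}}{k-3}\left(1+\frac\beta{\sqrt{k-3}}\right)<a_k.$$

For the last assertion, let $k$ be odd and large, and choose $\eta\equiv p=(1-s)/2$ with $s=\delta/\sqrt k$. Then $R^*=p$, so $T_k\ge sF_k(p)/p\ge2sF_k(p)$. By Lemma 1 and bounded convergence,

$$\sqrt k\,b_k\ \ge\ \sqrt k\,T_k\ \ge\ \frac{2\delta}\pi\int_0^{\pi/2}\left(1-\frac{\delta^2\sec^2\theta}k\right)_+^{k/2}d\theta\ \to\ 2\delta Q(\delta)=\alpha.$$

The left side also tends to $\alpha$. Since $T_k=T_{k-1}$ for even $k$, the proof is complete. ∎

REMARK 1. The two polar integrals carry the same factor $1/\pi$, so an inequality between their integrands passes directly to the tails. This is why the single step (7) replaces the Stirling estimates and remainder calculations of the original proof.

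REMARK 2. The simpler argument also gives a smaller bound. To three decimals, $b_5=0.307$ against $a_5=0.734$, and $b_{11}=0.150$ against $a_{11}=0.196$.

**3. Application.**

*The $k$-nearest neighbor rule.* It remains to pass from $Et_k(X)$ to the probability of error.

THEOREM 2. *For each fixed $k\ge1$ and every distribution of $(X,Y)$, $L_n\to Et_k(X)$ as $n\to\infty$. Consequently $\lim L_n\le(1+b_k)R^*$ for odd $k\ge3$, inequality* (1) *holds for all $k\ge4$, and* (2) *holds.*

PROOF. Let $H(p_1,\cdots,p_k)$ be the probability that the vote returns 1 when the ballots, listed by increasing index, are independent Bernoulli variables with means $p_1,\cdots,p_k$. This function maps $[0,1]^k$ into $[0,1]$ and is affine in each argument. Therefore

$$|H(p_1,\cdots,p_k)-H(q_1,\cdots,q_k)|\le\sum_{j=1}^k|p_j-q_j|.\tag{8}$$

Also $H(p,\cdots,p)=F_k(p)$. For odd $k$ this is the definition. For even $k$, the vote agrees with the majority of the first $k-1$ ballots unless there is a tie. All tied patterns are equally likely, and each of the two rules returns 1 on exactly half of them.

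Given $X,X_1,\cdots,X_n$, the labels $Y,Y_1,\cdots,Y_n$ are independent with means $\eta(X),\eta(X_1),\cdots,\eta(X_n)$. The conditional probability of error is thus

$$\eta(X)+\{1-2\eta(X)\}\,H\big((\eta(X_i))_{i\in G}\big).$$

Comparing this with (3) and using (8), we get $|L_n-Et_k(X)|\le\Delta_n(\eta)$, which tends to 0 by Lemma 2. The other assertions now follow from Theorem 1. ∎

## REFERENCES

BOX, G. E. P. and MULLER, M. E. (1958). A note on the generation of random normal deviates. *Ann. Math. Statist.* **29** 610–611.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

CRAIG, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM '91* 571–575.

DEVROYE, L. (1981). On the asymptotic probability of error in nonparametric discrimination. *Ann. Statist.* **9** 1320–1327.

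DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

FIX, E. and HODGES, J. L. (1951). Discriminatory analysis, nonparametric discrimination: consistency properties. Project 21-49-004, Report No. 4, USAF School of Aviation Medicine, Randolph Field, Texas.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

TELGARSKY, M. (2009). Central binomial tail bounds. arXiv:0911.2077.

ULRICH, G. (1984). Computer generation of distributions on the $m$-sphere. *Appl. Statist.* **33** 158–163.
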